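# The Price of an Unknown Radius in Online Uniclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cumulative hinge-loss of *online* uniclass prediction, a task introduced together with the passive-aggressive algorithms. The instances lie in some ball of radius one in $\mathbb{R}^n$. When the loss is measured at this known radius, the minimax loss over $T$ rounds is $\frac12\ln\min\{n,T\}+O(1)$. Our main result concerns the loss measured at the radius of the smallest ball enclosing the whole sequence, which the learner does not know. The minimax loss is then still bounded independently of $T$, but for unbounded horizons it equals $2^{n/2}$ up to a factor of $O(n^2)$. Not knowing one scalar thus increases the loss doubly exponentially.

## 1 Introduction

In this paper we determine how far the uniclass loss bound of Crammer, Dekel, Shalev-Shwartz and Singer [5] can be improved, and how much depends on its assumption that the radius is given. In uniclass prediction the learner first sees an instance $\mathbf{x}_0\in\mathbb{R}^n$. On round $t=1,\dots,T$ it predicts a center $\mathbf{w}_t$, receives $\mathbf{x}_t$, and suffers the loss

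$$\ell_\epsilon(\mathbf{w}_t;\mathbf{x}_t)=\big[\,\|\mathbf{x}_t-\mathbf{w}_t\|-\epsilon\,\big]_+ .$$

Let $\mathbf{w}^\star$ and $\epsilon^\star$ be the center and radius of the smallest ball containing $\mathbf{x}_0,\dots,\mathbf{x}_T$. The passive-aggressive (PA) algorithm receives a parameter $\epsilon\ge\epsilon^\star$, starts at $\mathbf{x}_0$, and projects $\mathbf{w}_t$ onto the ball of radius $\epsilon$ around $\mathbf{x}_t$. Theorem 1 of [5] bounds the sum of its squared losses by $\|\mathbf{w}^\star-\mathbf{x}_0\|^2$. For $\epsilon=\epsilon^\star$ this bounds the cumulative loss by $\epsilon^\star\sqrt T$.

We fix the scale by considering sequences with $\epsilon^\star\le1$, and compare two minimax values,

$$V_{\rm kn}(n,T)=\inf\,\sup\sum_{t=1}^T\ell_1(\mathbf{w}_t;\mathbf{x}_t),\qquad V_{\rm un}(n,T)=\inf\,\sup\sum_{t=1}^T\ell_{\epsilon^\star}(\mathbf{w}_t;\mathbf{x}_t).$$

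The infimum is over algorithms and the supremum is over sequences. The first value is the setting of [5], in which the radius in the loss is *known*. In the second it is *unknown*, so the learner must do well at the smallest valid radius without being told what it is. Clearly $V_{\rm kn}\le V_{\rm un}$, and both are non-decreasing in $T$. Since the loss is convex, replacing a random prediction by its mean cannot increase the expected loss. We therefore consider only deterministic algorithms.

| | Known radius | Unknown radius |
|---|---|---|
| Bound for PA implied by [5] | $\sqrt T$ | – |
| Worst case of PA, $n\ge2$ | $(1+o(1))\ln T$ | – |
| Minimax loss, $T\le n$ | $\frac12\ln T+O(1)$ | $\frac12\ln T+O(1)$ |
| Minimax loss, $T\to\infty$ | $\frac12\ln n+O(1)$ | $\Omega(2^{n/2})$ and $O(n^22^{n/2})$ |

Table 1: Cumulative uniclass loss on sequences in $\mathbb{R}^n$ with $\epsilon^\star\le 1$.

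Table 1 summarizes the results. The main contribution is its bottom right entry, which we prove in Secs. 2–4. The case of a known radius is treated in Sec. 5. Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

**Related work:** The journal version [6] of [5] learns a radius online, but it measures the loss at the learner's own radius rather than at $\epsilon^\star$. We know of no earlier horizon-free bound, or exponential lower bound, for the latter loss.

Dimension-free bounds of order $\log T$ follow from known techniques. Examples are gradient descent on strongly convex functions, applied to enclosing balls by Clarkson, Hazan and Woodruff [4], and the core-set argument of Bădoiu and Clarkson [1], which our Lemma 3 adapts.

A known radius turns every positive loss into a valid cutting plane. Horizon-free regret bounds for cutting planes, and for the related problem of inverse optimization, begin with Gollapudi et al. [8]. They were recently improved to $O(n)$ (see [3]) and then to $O(\sqrt n)$ by Sakaue [12] and Gupta et al. [10]. We use [10] in Sec. 5. Our lower bound shows that no polynomial bound survives when the radius is unknown.

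Leading an algorithm through points in convex position and cutting them off one at a time is an established idea. It appears in the classical bad example for Kelley's method (see [11]) and in the lower bound of Balasundaram, Mahendran and Vaze [2] for projected gradient descent. Those examples target particular algorithms. Ours applies to all algorithms, and must pay for every movement of the center with an increase of the radius. We also use the locality of the Hilbert curve (cf. [9]), and Lemma 6 follows the idea behind Dudley's approximation of convex sets [7].

## 2 An Optimal Algorithm

The algorithm in Fig. 1 has no parameters. Like PA, it is passive whenever the new instance falls inside its current ball.

> For $t=1,2,\dots$
> - Let $\mathbf{w}_t$ and $r_t$ be the center and radius of the smallest ball containing $\mathbf{x}_0,\dots,\mathbf{x}_{t-1}$
> - Predict $\mathbf{w}_t$ and receive $\mathbf{x}_t$

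Figure 1: The center algorithm.

**Theorem 1** *For all $n,T\ge1$,*

$$c\,\min\{\ln T,\;2^{n/2}\}\;\le\;V_{\rm un}(n,T)\;\le\;\min\{\tfrac12\ln T+\tfrac52,\;Cn^22^{n/2}\}.$$

*The center algorithm attains the upper bound. Moreover, when the worst case is taken over sequences of all lengths with $\epsilon^\star\le1$, no algorithm has a smaller cumulative loss $\sum_t\ell_{\epsilon^\star}$ than the center algorithm.*

In this section we prove the last statement and the dimension-free upper bound. The center of a smallest enclosing ball is a convex combination of instances on its boundary. Averaging squared distances with the weights of this combination gives, for every $\mathbf{u}$,

$$\max_{s<t}\|\mathbf{x}_s-\mathbf{u}\|^2\ \ge\ r_t^2+\|\mathbf{u}-\mathbf{w}_t\|^2 . \tag{1}$$

In particular,

$$\|\mathbf{w}_s-\mathbf{w}_t\|^2\le r_s^2-r_t^2\qquad\text{for } s>t. \tag{2}$$

The next lemma shows that an adversary can force any learner to imitate the center algorithm. Letting $\eta\to0$ in it proves the last statement of Thm. 1.

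**Lemma 2** *Suppose that the center algorithm has $\sum_t\ell_{\epsilon^\star}=L$ on a sequence of $T$ rounds with $\epsilon^\star\le1$, and let $0<\eta\le1$. Then for every algorithm there is a sequence of at most $4T^4/\eta^2$ rounds, of radius at most one, on which its loss at that sequence's radius is at least $L-\eta$.*

**Proof:** Set $\delta=\eta/T$ and $M=\lceil3T/\delta^2\rceil$. Note that $L\le T$, because $\|\mathbf{x}_t-\mathbf{w}_t\|\le2\epsilon^\star$. We present the given sequence, but delay $\mathbf{x}_t$ until the learner's prediction is within $\delta$ of $\mathbf{w}_t$. On each round of delay we repeat the earlier instance that is farthest from the prediction. By Eq. (1), its distance from the prediction is at least $\sqrt{r_t^2+\delta^2}\ge r_t+\delta^2/3$.

If some $\mathbf{x}_t$ is delayed $M$ times we end the sequence. Its radius is then $r_t$, and the loss is at least $M\delta^2/3\ge L$. Otherwise all the instances are presented, the radius is $\epsilon^\star$, and the loss is at least $L-T\delta$. In both cases at most $TM\le4T^4/\eta^2$ rounds are used. ∎

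**Lemma 3** *Run the center algorithm on a sequence with $\epsilon^\star\le1$. Write $\ell_t=\ell_1(\mathbf{w}_t;\mathbf{x}_t)$ and $g_t=1-r_t^2$. Whenever $\ell_t>0$,*

$$g_t-g_{t+1}\ge(\ell_t+g_{t+1}/2)^2\qquad\text{and}\qquad g_{t+1}\le g_t/(1+\ell_t)^2. \tag{3}$$

*For $0<\gamma\le1$, the rounds with $g_t>\gamma$ have total loss at most $\frac12\ln(1/\gamma)+\frac32$. Furthermore, $\sum_t\ell_t\le\frac12\ln T+\frac52$.*

**Proof:** Let $D=1+\ell_t$ and $m=\|\mathbf{w}_{t+1}-\mathbf{w}_t\|$. We have $r_{t+1}^2\ge r_t^2+m^2$ and $r_{t+1}^2\ge(D-m)^2$. Since $m\ge D-r_{t+1}\ge\ell_t+g_{t+1}/2$, the first part of Eq. (3) follows. Averaging the two bounds on $r_{t+1}^2$ with weights $\lambda=D^{-2}$ and $1-\lambda$ gives

$$r_{t+1}^2\ge\lambda r_t^2+\lambda(1-\lambda)D^2=1-\lambda g_t,$$

which is the second part.

Eq. (3) implies that $\sum_t\ell_t^2\le1$. It also implies that $\ln(1+\ell_t)$ sums to at most $\frac12\ln(1/\gamma)$ over the rounds with $g_{t+1}>\gamma$. At most one further round has $g_t>\gamma$, and its loss is at most one. The second claim now follows from $\ell\le\ln(1+\ell)+\ell^2/2$. On the remaining rounds the squared losses sum to at most $\gamma$, so the losses sum to at most $\sqrt{\gamma T}$. Taking $\gamma=1/T$ gives the last claim. ∎

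The center algorithm commutes with scaling, so in upper bounds on $V_{\rm un}$ we may assume that $\epsilon^\star=1$. Lemma 3 therefore gives $V_{\rm un}(n,T)\le\frac12\ln T+\frac52$.

## 3 A Lower Bound

By Lemma 2, it suffices to defeat the center algorithm. We want to move its center along a path on which each point can be cut off from all later points. By Eq. (2), movement consumes squared radius. The next lemma gives a path of doubly exponential length with unit cuts and a constant cost per step.

**Lemma 4** *Let $m\ge1$ and $N\le4^{2^m}$. There exist points $\mathbf{p}_0=0,\mathbf{p}_1,\dots,\mathbf{p}_{N-1}$ in $\mathbb{R}^{2m+1}$, unit vectors $\mathbf{v}_t$ whose last coordinate is at least $1/\sqrt2$, and numbers $0=\tau_0\le\dots\le\tau_{N-1}\le2^{16}N$, such that for $s>t$,*

$$\mathbf{v}_t\cdot(\mathbf{p}_s-\mathbf{p}_t)\ge1\qquad\text{and}\qquad\|\mathbf{p}_s-\mathbf{p}_t\|^2\le\tau_s-\tau_t .$$

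**Proof:** Let $M$ be a power of two. The discrete Hilbert curve enumerates $\{0,\dots,M-1\}^2$ starting at the origin. Let $H_M(0),H_M(1),\dots$ list this enumeration forward, then backward, then forward, and so on. For $2^b\le M$, each aligned run of $4^b$ indices fills a square of side $2^b$, and consecutive squares coincide or share a side. Choosing $b$ with $4^{b-1}<|i-i'|\le4^b$ gives

$$\|H_M(i)-H_M(i')\|^2\le20\,|i-i'|. \tag{4}$$

For $|i-i'|>M^2$ this inequality is trivial.

We combine $m$ such curves like the digits of a counter. Set

$$M_j=2^{2^{j-1}+1},\qquad P_j=\prod_{i=1}^jM_i^2=4^{2^j+j-1},\qquad\sigma_j^2=2^{j+3}M_j^2,$$

so that $P_0=1$ and $\sigma_j^2/P_{j-1}=2^{9-j}$. Let $\mathbf{h}_j(t)=H_{M_j}(\lfloor t/P_{j-1}\rfloor)$ and

$$\mathbf{y}_t=(\sigma_1\mathbf{h}_1(t),\dots,\sigma_m\mathbf{h}_m(t))\in\mathbb{R}^{2m}.$$

The points $\mathbf{y}_t$ with $t<P_m$ are distinct. Indeed, given $s\ne t$, take the largest $j$ with $\lfloor s/P_{j-1}\rfloor\ne\lfloor t/P_{j-1}\rfloor$. These two indices belong to the same traversal of the grid, so $\mathbf{h}_j(s)\ne\mathbf{h}_j(t)$.

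We now lift the points to the graph of $F(\mathbf{y})=\sum_j\|\mathbf{y}^{(j)}\|^2/\sigma_j^2$, where $\mathbf{y}^{(j)}$ is the $j$'th pair of coordinates. On the box $\prod_j[0,\sigma_jM_j]^2$ we have $\|\nabla F\|^2\le\sum_j8M_j^2/\sigma_j^2\le1$. Let $\mathbf{p}_t=\sqrt2\,(\mathbf{y}_t,F(\mathbf{y}_t))$, and let $\mathbf{v}_t$ be the unit vector in the direction $(-\nabla F(\mathbf{y}_t),1)$. Then

$$\mathbf{v}_t\cdot(\mathbf{p}_s-\mathbf{p}_t)\ \ge\ F(\mathbf{y}_s)-F(\mathbf{y}_t)-\nabla F(\mathbf{y}_t)\cdot(\mathbf{y}_s-\mathbf{y}_t)=\sum_j\|\mathbf{h}_j(s)-\mathbf{h}_j(t)\|^2\ \ge\ 1 .$$

Finally, set $\tau_t=80\sum_j\sigma_j^2\lfloor t/P_{j-1}\rfloor\le2^{16}t$. By Eq. (4), $\|\mathbf{p}_s-\mathbf{p}_t\|^2\le4\|\mathbf{y}_s-\mathbf{y}_t\|^2\le\tau_s-\tau_t$. ∎

**Lemma 5** *Let $m\ge1$, $n\ge2m+2$ and $1\le J\le1+2^m/3$ be integers. There is a sequence in $\mathbb{R}^n$ of at most $64^J$ rounds, with $\epsilon^\star=1$, on which the center algorithm suffers a loss of at least $2^{-23}J$.*

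**Proof:** Let $\mathbf{f}$ be the last coordinate vector of $\mathbb{R}^{2m+1}$, and let $\mathbf{e}\in\mathbb{R}^n$ be a unit vector orthogonal to $\mathbb{R}^{2m+1}$. Set

$$N_i=64^{i-1},\qquad\gamma_i=2^{-22}/N_i,\qquad\mathbf{o}_1=0,\qquad\mathbf{o}_{i+1}=\mathbf{o}_i+\tfrac12\sqrt{\gamma_i}\,\mathbf{f}.$$

The construction has $J$ phases. Phase $i$ applies Lemma 4 with $N=N_i$. For each $t<N_i$ it has one stage, with parameters

$$\mathbf{c}=\mathbf{o}_i+\gamma_i\mathbf{p}_t,\qquad g=\gamma_i-\gamma_i^2\tau_t,\qquad\mathbf{v}=\mathbf{v}_t .$$

A final stage has $\mathbf{c}=\mathbf{o}_{J+1}$ and $g=0$. We claim that a stage of phase $i$ and any later stage, with parameters $\mathbf{c}'$ and $g'$, satisfy

$$\mathbf{v}\cdot(\mathbf{c}'-\mathbf{c})\ge\gamma_i\qquad\text{and}\qquad\|\mathbf{c}'-\mathbf{c}\|^2\le g-g'. \tag{5}$$

Within a phase this is Lemma 4. Otherwise, note that $\gamma_i^2\tau_t\le\gamma_i/64$, so $\|\mathbf{c}-\mathbf{o}_i\|\le\sqrt{\gamma_i}/8$. By backward induction, every center after phase $i$ lies within $\sqrt{\gamma_{i+1}}=\sqrt{\gamma_i}/8$ of $\mathbf{o}_{i+1}$. Hence

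$$\mathbf{v}\cdot(\mathbf{c}'-\mathbf{c})\ge\Big(\tfrac1{2\sqrt2}-\tfrac14\Big)\sqrt{\gamma_i}\ge\gamma_i,\qquad\|\mathbf{c}'-\mathbf{c}\|^2\le\tfrac9{16}\gamma_i\le\tfrac{62}{64}\gamma_i\le g-g',$$

which proves Eq. (5).

We now define the instances, starting with $\mathbf{x}_0=0$. Each stage presents two *anchors*, $\mathbf{c}\pm\sqrt{1-g}\,\mathbf{e}$. A stage of phase $i$ then presents a *probe*, $\mathbf{c}+D\mathbf{v}$, where $D=1+\gamma_i/2$.

Consider a later stage $(\mathbf{c}',g')$. By Eq. (5), the squared distance from $\mathbf{c}'$ to each of these anchors is at most $1-g'$. The squared distance to the probe is at most

$$D^2-2D\gamma_i+g-g'\ \le\ 1-\gamma_i+g-g'\ \le\ 1-g' .$$

Also, $\mathbf{x}_0$ is the midpoint of the first two anchors. Thus the ball whose diameter joins the two anchors of a stage contains all earlier instances, and is therefore the smallest enclosing ball.

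It follows that $\epsilon^\star=1$, and that the center algorithm predicts $\mathbf{c}$ when the probe arrives. Each probe of phase $i$ costs $\gamma_i/2$, so each phase costs at least $2^{-23}$. The number of rounds is $3\sum_iN_i+2\le64^J$. ∎

We can now derive the lower bound of Thm. 1. Suppose that $n\ge4$ and $T\ge2^{100}$. Take $m=\lfloor n/2\rfloor-1$, and let $J$ be the largest integer with $J\le1+2^m/3$ and $2^{50+24J}\le T$. Lemma 5, followed by Lemma 2 with $\eta=2^{-24}$, gives

$$V_{\rm un}(n,T)\ge2^{-24}J\ge c\min\{\ln T,2^{n/2}\}.$$

In the remaining cases the minimum is bounded by a constant. There it suffices that $V_{\rm un}\ge1$, as is seen by taking $\mathbf{x}_0=0$ and $\mathbf{x}_1=\pm2\mathbf{e}_1$.

Let us point out two implications. First, a loss of order $\ln T$ is unavoidable already in dimension $2\log_2\ln T+O(1)$. Second, even a very accurate estimate of the radius does not help. Drop the first $\lfloor J/2\rfloor$ phases, move $\mathbf{x}_0$ to the first remaining center, and start the delays of Lemma 2 only after the first two anchors. The loss remains of order $J$, while every resulting sequence has $1-64^{-\lfloor J/2\rfloor}\le\epsilon^\star\le1$. For unbounded horizons the bound $\Omega(2^{n/2})$ therefore holds even if $\epsilon^\star$ is given to within $\exp(-c\,2^{n/2})$.

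## 4 Analysis

In this section we show that the exponent $n/2$ is tight. It is convenient to represent centers by affine functions on the cube $\Omega=[-1,1]^k$. For vectors in $\mathbb{R}^k$, $|\cdot|$ denotes the maximum norm.

A *stack* is a sequence of affine functions $a_1,\dots,a_N$ on $\Omega$, together with points $\xi_t\in\Omega$, such that

$$a_t(\xi_t)\ge a_s(\xi_t)+1\qquad\text{for all } s<t .$$

The stack has *budget* $Q$ if there are numbers $0\le\tau_1\le\dots\le\tau_N\le Q$ with $\max_\Omega(a_t-a_s)^2\le\tau_t-\tau_s$ for all $s<t$. Both properties pass to subsequences. Let $N_k(Q)$ be the largest length of a stack with budget $Q$. Clearly $N_k(Q)\le Q+1$. We shall improve the exponent of $Q$ by an amount that halves with every *two* dimensions. We begin with one dimension.

**Lemma 6** *Let $D\ge1$. A stack on $[-1,1]$ in which any two functions differ by at most $D$ has length at most $CD^{3/2}$.*

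**Proof:** Subtract $a_1$ from all the functions, so that their values and slopes lie in $[-D,D]$. Let $\delta=D^{-1/2}$ and $\phi_t=\max_{s\le t}a_s$. Choose $O(\sqrt D)$ grid points in $[-1,1]$, including the endpoints, with gaps at most $\delta$. Choose $O(\sqrt D)$ grid slopes so that each number in $[-D,D]$ is within $1/(8\delta)$ of one of them.

We track the value of $\phi_t$ at each grid point, and the value $\min_\xi(\phi_t(\xi)-\sigma\xi)$ for each grid slope $\sigma$. Each of these quantities is non-decreasing in $t$ and grows by at most $D$ in total. It suffices to show that every step $t>1$ increases one of them by at least $1/2$.

This is clear if the interval $\{a_t\ge\phi_{t-1}+\frac12\}$ contains a grid point. Otherwise the interval is shorter than $\delta$. By convexity, $\phi_{t-1}-a_t\ge r/(2\delta)-1$ at any point whose distance from $\xi_t$ is $r\ge\delta$. Let $\sigma$ be the grid slope nearest to the slope of $a_t$, and let $z=a_t(\xi_t)-\sigma\xi_t$. Before the step, the quantity tracked for $\sigma$ is at most $z-1$. After it, $\phi_t(\xi)-\sigma\xi$ is at least $z-\frac12$ within distance $4\delta$ of $\xi_t$. At distance $r>4\delta$ it is at least $z-r/(8\delta)+r/(2\delta)-1\ge z$. ∎

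The next lemma is the core of the argument. We set aside the functions that rise far above their predecessors, and those that rise above them on a set of large area. Every other function matters only near a line segment, which lets us count such functions with Lemma 6.

**Lemma 7** *Let $k\ge2$, $\Lambda\ge1$, $0<\alpha\le1$ and $L=\log_2(8/\alpha)$. Then*

$$N_k(Q)\le CkL^2\Lambda^{3/2}\Big(N_k(Q/\Lambda^2)+\frac{k^2}{\alpha}N_{k-2}(4Q)+\alpha Q\Big).$$

**Proof:** Fix a stack with budget $Q$.

*Step 1: a skeleton.* We build a set $G$ of indices greedily, starting with $1\in G$. For $t>1$ let

$$\psi_t=\max\{a_s:s\in G,\ s<t\},\qquad K_t=\{\xi\in\Omega:a_t(\xi)\ge\psi_t(\xi)\}.$$

The set $K_t$ is convex and contains $\xi_t$. Call $t$ *tall* if $\max_\Omega(a_t-\psi_t)\ge\Lambda$. Call it *wide* if the projection of $K_t$ onto some coordinate plane has area at least $\alpha$. We add $t$ to $G$ if it is tall or wide.

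After division by $\Lambda$, the tall functions together with $a_1$ form a stack with budget $Q/\Lambda^2$. Next, consider the indices that are wide for a given plane. On the set $(\xi_t+K_t)/2$ we have $a_t\ge\psi_t+\frac12$, and the projection of this set covers at least an $\alpha/16$ fraction of the square. Some point of the square is therefore covered by at least an $\alpha/16$ fraction of these indices. Fixing the two coordinates at that point and doubling the corresponding functions gives a stack in dimension $k-2$ with budget $4Q$. Hence

$$|G|\le N_k(Q/\Lambda^2)+8k^2\alpha^{-1}N_{k-2}(4Q). \tag{6}$$

*Step 2: classes.* Let $t\notin G$, and let $\pi$ be a coordinate in which $K_t$ has the largest extent, $\omega>0$. Choose $p,q\in K_t$ with $\pi(q-p)=\omega$, and set $u_t=(q-p)/\omega$, so that $|u_t|=1$.

For $\xi\in K_t$ let $z=\xi-p-\pi(\xi-p)u_t$. Then $\pi(z)=0$ and $|z|\le2\omega$. The triangle $pq\xi$, projected onto the plane of $\pi$ and another coordinate $j$, has area $\omega|z_j|/2$. Since $t$ is not wide, we also get $|z|\le2\alpha/\omega$.

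Let $W$ be the smallest of $\sqrt\alpha,2\sqrt\alpha,4\sqrt\alpha,\dots$ that is at least $\omega$. Then $W<4$ and $|z|\le4\alpha/W$. With $h=8\alpha/W$, all $\xi,\xi'\in K_t$ satisfy

$$|\pi(\xi-\xi')|\le W,\qquad|\xi-\xi'-\pi(\xi-\xi')u_t|\le h. \tag{7}$$

The pair $(\pi,W)$ is the *class* of $t$. There are at most $kL$ classes. We fix one, consider from now on only indices $t\notin G$ of this class, and set $\rho=1/(24h)$.

*Step 3: floors.* Let $b(t)$ be the largest $b\in G$ below $t$ such that $a_b=\psi_t$ somewhere on $K_t$. A *floor* of $t$ is any function

$$f_b=\max\{a_s:s\in G,\ s\le b\}\qquad\text{with } b(t)\le b<t .$$

A floor $f$ satisfies $f\le\psi_t$, with equality on $K_t$. Moreover,

$$\{a_t\ge f\}=K_t,\qquad a_t\le f+\Lambda\ \text{ on }\Omega,\qquad a_t(\xi_t)\ge f(\xi_t)+1. \tag{8}$$

To see the first identity, suppose that $a_t\ge f$ at some $\xi\notin K_t$, and hence on the whole segment from $\xi_t$ to $\xi$. At the last point of this segment in $K_t$, all the functions of $\psi_t$ that are omitted from $f$ are strictly below $a_t$. So $K_t$ extends further along the segment, a contradiction. The second claim follows because $t$ is not tall, and the third is immediate.

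If $(f-a_t)(\xi)\le2$, then $(2\xi_t+\xi)/3\in K_t$ by Eq. (8) and convexity. Eq. (7) then shows that any two such points satisfy

$$|\xi-\xi'|\le|\pi(\xi-\xi')|+3h. \tag{9}$$

We will use the following consequence. If $p,p'\in\Omega$ and $\pi(p)=\pi(p')$, then

$$(f-a_t)(p)\le1\ \text{ and }\ (f-a_t)(p')\le1+2\rho|p-p'|\quad\Longrightarrow\quad|p-p'|\le3h. \tag{10}$$

Indeed, the point of $[p,p']$ at distance $\min\{|p-p'|,4h\}$ from $p$ has $f-a_t\le1+8\rho h\le2$. By Eq. (9), this distance is at most $3h$.

*Step 4: groups.* Split the stack into at most $1+Q/\rho^2$ blocks of consecutive indices, so that $\tau_t$ varies by at most $\rho^2$ on each. Fix a block $I$ with first index $t_0$, and subtract $a_{t_0}$ from all functions of the stack. This affects none of the definitions above. Every $a_t$ with $t\in I$ is now bounded by $\rho$ on the cube, and is therefore $\rho$-Lipschitz in the maximum norm.

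A *group* is a set of indices of our class in $I$ that have a common floor $f$ and a common point $\zeta\in\Omega$ with $(f-a_t)(\zeta)\le1$. We claim that the indices of our class in $I$ are covered by at most

$$2|G\cap I|+2\rho W+2 \tag{11}$$

groups.

First fix $b\in G\cap I$, and consider the indices with $b(t)=b$. They share the floor $f=f_b$. For each of them choose $\zeta_t\in K_t$ in the convex set $\{f=a_b\}$. Let $\zeta^-$ and $\zeta^+$ be chosen points with the smallest and the largest value of $\pi$. Given $t$, take $\zeta'\in[\zeta^-,\zeta^+]$ with $\pi(\zeta')=\pi(\zeta_t)$.

On the set $\{f=a_b\}$ the function $f-a_t$ is affine and $2\rho$-Lipschitz, and at $\zeta_t$ it is at most zero. Eq. (10) gives $|\zeta'-\zeta_t|\le3h$, so $(f-a_t)(\zeta')\le6\rho h\le1$. Hence $f-a_t\le1$ at $\zeta^-$ or at $\zeta^+$. These indices therefore form two groups.

The remaining indices have $b(t)<t_0$ and share the floor $f=f_{t_0-1}$. Round $\nabla a_t\cdot u_t\in[-\rho,\rho]$ to the nearest multiple $\sigma$ of $1/W$. There are at most $2\rho W+2$ possible results. For each of them fix a minimizer $\zeta_\sigma$ of $f-\sigma\pi$ on $\Omega$.

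By Eq. (7), $a_t-\sigma\pi$ varies on $K_t$ by at most $\frac12+\rho h<1$. If $\zeta_\sigma\notin K_t$, the segment $[\xi_t,\zeta_\sigma]$ contains a point of $K_t$ at which $f=a_t$. At that point $f-\sigma\pi$ exceeds its value at $\xi_t$, and so also its value at $\zeta_\sigma$. This contradicts convexity. Thus $\zeta_\sigma\in K_t$, and each $\sigma$ contributes one group. This proves Eq. (11).

*Step 5: the size of a group.* Fix a group with floor $f$ and point $\zeta$. Its members satisfy $a_t(\zeta)\in[f(\zeta)-1,f(\zeta)+\Lambda]$. Let $d_t=\pi(\xi_t-\zeta)$.

If $|d_t|\le h$, then $|\xi_t-\zeta|\le4h$ by Eq. (9). Any two such members $s<t$ have $(a_t-a_s)(\zeta)\ge1-8\rho h=\frac23$, so there are at most $C\Lambda$ of them.

Divide the other members into at most $2L$ ranges, each defined by $\lambda_t:=d_t/d\in[1,2)$ for some $d=\pm2^jh$ with $j\ge0$. Within a range, let $p_t=\zeta+(\xi_t-\zeta)/\lambda_t$. These points have the same value of $\pi$, and $(f-a_t)(p_t)\le1$ by convexity. Given two members, name them so that $a_s(p_s)\le a_t(p_t)$. Then

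$$f(p_s)\le a_t(p_t)+1\le a_t(p_s)+1+\rho|p_s-p_t|,$$

and Eq. (10) gives $|p_s-p_t|\le3h$.

Fix one of these points, $p$, and define $\bar a_t(\lambda)=a_t(\zeta+\lambda(p-\zeta))$ for $\lambda\in[0,2]$, extending $a_t$ affinely beyond the cube if needed. For all $s,t$ in the range, $|\bar a_s(\lambda_t)-a_s(\xi_t)|\le6\rho h=\frac14$. The functions $2\bar a_t$ therefore form a stack on $[0,2]$.

By Eq. (8), all $s,t$ in the range satisfy $(\bar a_s-\bar a_t)(\lambda_t)\le\Lambda$ and $|(\bar a_s-\bar a_t)(0)|\le\Lambda+1$. Since $\lambda_t\ge1$, the slope of $\bar a_s-\bar a_t$ is at most $2\Lambda+1$, and by symmetry so is its absolute value. Hence $|\bar a_s-\bar a_t|\le8\Lambda$ on $[0,2]$. Lemma 6 bounds the size of the range by $C\Lambda^{3/2}$. The group thus has at most $CL\Lambda^{3/2}$ members.

*Step 6: summation.* We have $\rho=W/(192\alpha)$ and $\sqrt\alpha\le W<4$. Therefore $\rho W\ge1/192$, and

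$$(1+Q/\rho^2)(2\rho W+2)\le C(\rho W+QW/\rho)\le C(1/\alpha+\alpha Q).$$

Summing Eq. (11) over blocks and classes, the length of the stack is at most $CkL^2\Lambda^{3/2}(|G|+1/\alpha+\alpha Q)$. The lemma now follows from Eq. (6). ∎

**Lemma 8** *Let $\theta_k=2^{-\lfloor k/2\rfloor}/8$. For all $k\ge0$ and $Q\ge1$,*

$$N_k(Q)\le\big(C(k+1)\ln(eQ)\big)^{C(k+1)}\,Q^{1-\theta_k}.$$

**Proof:** Let $A_k(R)=\sup_{1\le Q\le R}N_k(Q)/Q^{1-\theta_k}$, which is finite and at least one. We have $N_0(Q)\le1+\sqrt Q$, and Lemma 6 gives $N_1(Q)\le CQ^{3/4}$. So $A_0,A_1\le C$.

For $k\ge2$ and $1\le Q\le R$, apply Lemma 7 with $\alpha=Q^{-\theta_k}$. Its factor $CkL^2$ is at most $B=Ck\ln^2(eR)$, and we choose $\Lambda=(2B)^4$. Note that $\theta_{k-2}=2\theta_k$, and that

$$N_k(Q/\Lambda^2)\le1+A_k(R)\,\Lambda^{-7/4}Q^{1-\theta_k}.$$

Dividing the bound of Lemma 7 by $Q^{1-\theta_k}$ and taking the supremum gives

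$$A_k(R)\le B\Lambda^{-1/4}A_k(R)+B\Lambda^{3/2}\big(2+4k^2A_{k-2}(4R)\big).$$

Since $B\Lambda^{-1/4}=\frac12$, we get $A_k(R)\le Ck^2B^7A_{k-2}(4R)$. Iterating this inequality $\lfloor k/2\rfloor$ times proves the lemma. ∎

**Proof of the remaining bound in Thm. 1:** Assume that $\epsilon^\star=1$, and use the notation of Lemma 3. For $j\ge0$ and $\gamma=2^{-j}$, let $S_j$ be the set of rounds with $\ell_t>0$ and $\gamma/2<g_t\le\gamma$. By Eq. (3), these sets cover all rounds with a positive loss, and $\ell_t\le\sqrt\gamma$ on $S_j$.

Every round of $S_j$ but the last has $g_{t+1}>\gamma/2$. Over those rounds Eq. (3) gives $\sum(\ell_t+\gamma/4)^2\le\gamma/2$. Each summand is at least $\gamma^2/16$ and at least $\gamma\ell_t$. Therefore

$$|S_j|\le9/\gamma\qquad\text{and}\qquad\sum_{t\in S_j}\ell_t\le\tfrac32. \tag{12}$$

For large $j$ we can do better. Fix $0<\mu\le\sqrt\gamma$ and consider the rounds of $S_j$ with $\ell_t\ge\mu$. Let $\mathbf{v}_t$ be the unit vector from $\mathbf{w}_t$ toward $\mathbf{x}_t$. For $s>t$ we have $\|\mathbf{x}_t-\mathbf{w}_s\|\le1$, and thus $\mathbf{v}_t\cdot(\mathbf{w}_s-\mathbf{w}_t)\ge\mu$.

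Assign round $t$ to one of the $2n$ facets of $[-1,1]^n$ that contains $\xi_t=-\mathbf{v}_t/\|\mathbf{v}_t\|_\infty$. On each facet the functions $a_t(\xi)=\xi\cdot\mathbf{w}_t/\mu$, listed in reverse order of time, form a stack. By Eq. (2), the numbers $\tau_t=ng_t/\mu^2$ show that it has budget $n\gamma/\mu^2$. So at most $2nN_{n-1}(n\gamma/\mu^2)$ rounds of $S_j$ have $\ell_t\ge\mu$.

Let $\theta=2^{-n/2}/8\le\theta_{n-1}$ and $\mu_0=\gamma^{1+\theta/2}$. We integrate the number of such rounds over $\mu$, using Eq. (12) below $\mu_0$ and Lemma 8 above it:

$$\sum_{t\in S_j}\ell_t\ \le\ \frac{9\mu_0}{\gamma}+\big(Cn(j+1)\big)^{Cn}\gamma^{1-\theta}\int_{\mu_0}^\infty\mu^{2\theta-2}\,d\mu\ \le\ \big(Cn(j+1)\big)^{Cn}\,2^{-j\theta/2}.$$

Since $\ln(1/\theta)=O(n)$, there is $j_0=O(n^2/\theta)$ such that the right-hand side is at most $2^{-j\theta/4}$ for all $j\ge j_0$. Using Eq. (12) for $j<j_0$, the total loss is at most $\frac32j_0+C/\theta\le Cn^22^{n/2}$. ∎

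## 5 A Modification for a Known Radius

A learner who knows the radius need not return to the center of the enclosing ball, and can switch to a cutting-plane method. We use the following result of Gupta et al. [10, Thm. 2.1]. A point $\mathbf{w}^\star$ is hidden in a known ball of radius $R$ in $\mathbb{R}^n$. On each round the learner queries a point $\mathbf{p}_t$, and an adversary then returns a unit vector $\mathbf{v}_t$ with $\mathbf{v}_t\cdot(\mathbf{w}^\star-\mathbf{p}_t)\ge0$. There is a deterministic learner with $\sum_t\mathbf{v}_t\cdot(\mathbf{w}^\star-\mathbf{p}_t)\le6.4R\sqrt n$ for every horizon.

**Theorem 9** *For all $n,T\ge1$ and $m=\min\{n,T\}$,*

$$\tfrac12\ln m-1\le V_{\rm kn}(n,T)\le\tfrac12\ln m+8 .$$

*For $n\ge2$ and $T\ge3$, the worst-case cumulative loss of PA with $\epsilon=1$, over sequences with $\epsilon^\star\le1$, lies between $\ln T-\ln\ln T$ and $\ln T+\frac52$.*

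**Proof:** For $T\le n$ the upper bound on $V_{\rm kn}$ follows from Lemma 3. Otherwise, run the center algorithm until $g_t\le1/n$, at a loss of at most $\frac12\ln n+\frac32$. By Eq. (2), $\mathbf{w}^\star$ is then within $R=1/\sqrt n$ of the current center. From then on predict the query $\mathbf{p}_t$ of the cutting-plane learner, and advance that learner only on rounds with a positive loss. On such a round the unit vector $\mathbf{v}_t$ from $\mathbf{p}_t$ toward $\mathbf{x}_t$ satisfies $\mathbf{v}_t\cdot(\mathbf{w}^\star-\mathbf{p}_t)\ge\ell_1(\mathbf{p}_t;\mathbf{x}_t)$. The additional loss is thus at most $6.4$.

For the lower bound, let $h_t=1/(t+1)$, $\mathbf{x}_0=0$, and

$$\mathbf{x}_t=\sum_{s\le t}\sigma_sh_s\mathbf{e}_s+\sigma_t\sqrt{1-h_t}\;\mathbf{e}_t\qquad(t\le m).$$

Here $\sigma_t=\pm1$ is opposite in sign to the $t$'th coordinate of the learner's prediction. Since $\sum_{s>t}h_s^2\le h_t$, all the instances lie within distance one of $\sum_{s\le m}\sigma_sh_s\mathbf{e}_s$. The loss on round $t$ is at least $h_t+\sqrt{1-h_t}-1\ge(h_t-h_t^2)/2$. These losses sum to at least $\frac12\ln m-1$.

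Finally, consider PA, whose update is $\mathbf{w}_{t+1}=(\mathbf{w}_t+\ell_t\mathbf{x}_t)/(1+\ell_t)$. Expanding $q_t=\|\mathbf{w}_t-\mathbf{w}^\star\|^2$ gives

$$q_{t+1}\le(q_t-\ell_t^2)/(1+\ell_t),$$

with equality when $\|\mathbf{x}_t-\mathbf{w}^\star\|=1$. The summation in the proof of Lemma 3, with $q_t$ in place of $g_t$, yields the bound $\ln T+\frac52$.

For the converse, let $\lambda=(\ln T-\ln\ln T)/T$ and place all the instances on a unit circle. We now measure $q_t$ from the center of this circle, so $q_1=1$. As long as $q_t\ge\lambda^2$, some point of the circle gives $\ell_t=\lambda$. The recursion then solves to $q_{t+1}=(1+\lambda)^{1-t}-\lambda$, and the condition $q_t\ge\lambda^2$ says that this expression is non-negative. It holds for all $t\le T$ because $e^{-\lambda T}\ge\lambda$. The total loss is $\lambda T$. ∎

PA is therefore much better than the $\sqrt T$ bound suggests. It is nevertheless asymptotically a factor of two from optimal when $n\ge T$, and its loss is unbounded even in the plane, where the minimax loss is constant.

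## 6 Extensions

Several questions remain. For unbounded horizons, the two sides of Thm. 1 differ by a factor of $O(n^2)$. This factor comes from the logarithmic terms in Lemma 8, and we do not know whether it is needed.

Lemma 2 uses little beyond the fact that the adversary may repeat old instances and then stop. It should therefore apply to other problems in which the tolerance of the loss is set in hindsight. The exponent $n/2$, by contrast, arises from the quadratic growth in Eq. (1). It would be interesting to find the corresponding exponent for other norms and for Bregman divergences.
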